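# Canonical Correlations and the Approach to the Pangloss Plane for Multivariate Gaussian Random Variables: Worst-Case Bounds for the Gray and Wyner Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy coding over the Gray and Wyner network is studied for a nonsingular tuple of jointly Gaussian random variables (RVs) $X_i:\Omega\to\mathbb R^{p_i}$, $i=1,2$, with positive mean-square error distortions measured in the given coordinates. Let $d_1,\dots,d_n$ be the nonzero canonical correlation coefficients and $C_W$ Wyner's common information. Let $C_{GW}^\gamma$ be the least common rate at which the sum rate is within $\gamma$ nats of the joint rate distortion function. We prove that for every $\gamma>0$, whatever the dimensions and distortions,

$$
C_{GW}^\gamma\le C_W+\min\Big\{n\ln^+\frac n{4\gamma},\ \ 2\sum_{j=1}^n\ln\Big(1+d_j\sqrt{\frac n\gamma}\Big),\ \ \frac{4C_W^2}\gamma\Big\}.
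$$

For all $d_1,\dots,d_n$ and $0<\gamma\le n/4$, some tuple comes within $8n$ nats of the second bound. For $0<\gamma\le10^{-3}\min\{C_W,C_W^2\}$, the worst-case value of $C_{GW}^\gamma-C_W$ has order $C_W^2/\gamma$.

For two adjacent blocks of length $N$ of a stationary Gaussian process with a positive, nonconstant, rational spectral density, $n$ and $C_W$ stay bounded. Nevertheless, if the distortion per sample lies strictly between the spectral minimum and the variance, then $C_{GW}^\gamma$ has order $\min\{N,\ln(1/\gamma)\}$ for large $N$ and small $\gamma\ge0$. All lower bounds allow arbitrary auxiliary RVs.

## I. Introduction, Main Concepts, Literature, Main Results

In network source coding, a message shared by several decoders lets the encoder exploit the dependence between sources. In the network of Gray and Wyner [2], decoder $i\in\{1,2\}$ receives a common message of rate $R_0$ and a private message of rate $R_i$. Here the encoder observes independent copies of

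$$
X=(X_1,X_2)\in G(0,Q),\qquad Q\succ0,\qquad X_i:\Omega\to\mathbb R^{p_i},\tag{1}
$$

and the reproductions must satisfy, on average over the copies,

$$
\mathbf E\|X_i-\hat X_i\|^2\le\Delta_i,\qquad \Delta_i\in(0,\infty),\quad i=1,2.\tag{2}
$$

Charalambous and van Schuppen [1] express the common rate needed for an optimal sum rate through the canonical correlation coefficients. Passing to canonical variables preserves mutual information, but in general it changes the square error. We ask what these coefficients guarantee for (1)–(2), and we determine the best guarantee up to absolute constants when the allowed excess rate is small.

Section I-A introduces three concepts, and Sections I-B and I-C recall the rate region and earlier work. Section II states the theorems and Section III proves them.

### A. Three Concepts for Gaussian Tuples

*Notation.* $G(m,K)$ is the Gaussian law with mean $m$ and covariance $K$. Rates are in nats. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$, and apply functions to symmetric matrices through their eigenvalues. The norm $\|\cdot\|$ is the Euclidean or operator norm, and a *contraction* is a matrix of norm at most one. Blocks refer to $\mathbb R^{p_1}\oplus\mathbb R^{p_2}$. A vector is *one-sided* if it lies in one of the two summands.

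The *first concept is Hotelling's canonical variable form* [3]. A nonsingular block-diagonal matrix transforms $X$ into mutually independent pieces: some standard Gaussian RVs, and $n$ unit-variance pairs with correlations $1>d_1\ge\dots\ge d_n>0$. We assume $n\ge1$. Wyner's common information [4] is the minimum of $I(X;W)$ over RVs $W$ that make $X_1,X_2$ conditionally independent. It equals [1], [5], [6]

$$
C_W=\sum_{j=1}^n\ln\kappa_j,\qquad \kappa_j=\sqrt{\frac{1+d_j}{1-d_j}}.\tag{3}
$$

The *second concept is reverse water-filling at level one* [7]. For $K\succ0$ with eigenvalues $\lambda_k$, put

$$
H_K=(I-K)^+,\qquad \Sigma_K=I-H_K,
$$

$$
r(K)=\frac12\sum_k\ln^+\lambda_k,\qquad u(K)=\frac12\sum_{\lambda_k<1}(\lambda_k-1-\ln\lambda_k).
$$

Let $P_K$ be the orthogonal projection onto the eigenspaces with $\lambda_k>1$. An RV $Z\in G(0,K)$ has the realization

$$
Z=\hat Z+Z',\qquad \hat Z\in G(0,K-\Sigma_K),\quad Z'\in G(0,\Sigma_K),\tag{4}
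$$

with independent summands and $I(Z;\hat Z)=r(K)$.

The *third concept is a contractive basis transformation*, meaning a nonsingular block-diagonal contraction $S$. It leaves the $d_j$ unchanged. Our auxiliary RV is obtained by applying (4) to $SX$ for a suitable $S$.

### B. The Gray and Wyner Lossy Rate Region

Theorem 8 in [2]: The achievable region $\mathcal R_{GW}(\Delta_1,\Delta_2)$ is the closure of the set of triples satisfying

$$
R_0\ge I(X;W),\qquad R_i\ge R_{X_i|W}(\Delta_i),\quad i=1,2,\tag{5}
$$

for some RV $W$. Here $R_{X_i|W}$ is the conditional rate distortion function (RDF).

The sum rate is at least the joint RDF $R_{X_1,X_2}(\Delta_1,\Delta_2)$, and equality defines the *Pangloss plane*. For $\gamma\ge0$, define

$$
C_{GW}^\gamma=\min\big\{R_0:\ (R_0,R_1,R_2)\in\mathcal R_{GW}(\Delta_1,\Delta_2),\ R_0+R_1+R_2\le R_{X_1,X_2}(\Delta_1,\Delta_2)+\gamma\big\}.
$$

Sending everything on the common channel shows that $C_{GW}^\gamma\le R_{X_1,X_2}(\Delta_1,\Delta_2)$.

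### C. Wyner's Lossy Common Information

The quantity $C_{GW}^0$ is the lossy common information of Viswanatha, Akyol and Rose [8] and Xu, Liu and Chen [9]. For scalar Gaussian RVs it is computed in [8], where it is shown that it can exceed $C_W$. The scalar rate region was determined by Sula and Gastpar [6] in a symmetric case, and by Yu [10] in general.

For multivariate RVs, [1, Theorem 2.4] states that $C_{GW}^0=C_W$ when $\Delta_i\le\sum_j(1-d_j)$. The calculation there measures errors in canonical coordinates. Stylianou, Charalambous and van Schuppen [11] describe the multivariate region by conditional covariance matrices and leave the resulting optimization open. We do not use that description.

Sula and Gastpar [6, Theorem 7] minimize $I(X;W)$ subject to $I(X_1;X_2|W)\le\gamma$ for Gaussian vectors. Their quantity involves no distortion and never exceeds $C_W$. To our knowledge, the worst case of $C_{GW}^\gamma$ for given canonical correlations, or for given $C_W$, has not been determined before.

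## II. Main Results

The contributions are:

(1) upper bounds on $C_{GW}^\gamma$ that hold in all dimensions and at all positive distortions;

(2) matching worst-case lower bounds for small $\gamma$;

(3) the order of $C_{GW}^\gamma$ for the past and future of a Gaussian process with rational spectrum.

**Theorem 2.1.** For every tuple (1), all distortions (2) and every $\gamma>0$,

$$
C_{GW}^\gamma\le C_W+n\ln^+\frac n{4\gamma},\tag{6}
$$

$$
C_{GW}^\gamma\le C_W+2\sum_{j=1}^n\ln\Big(1+d_j\sqrt{\frac n\gamma}\Big),\tag{7}
$$

$$
C_{GW}^\gamma\le C_W+\frac{4C_W^2}\gamma.\tag{8}
$$

By (6), a common rate of $C_W+x$, $x\ge0$, always brings the sum rate within $\frac n4e^{-x/n}$ of the Pangloss plane. The next theorem shows that the exponent $1/n$ cannot be improved for any choice of the $d_j$.

**Theorem 2.2.** Fix any $\Delta_1,\Delta_2>0$.

(a) For all $1>d_1\ge\dots\ge d_n>0$ and $\gamma>0$, there is a tuple (1) with $p_1=p_2=2n$ and these canonical correlation coefficients such that

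$$
C_{GW}^\gamma\ge\sum_{j=1}^m\Big(\ln\kappa_j+\ln\frac{m\,d_j^2}{68\gamma}\Big)-9\gamma,\qquad m=1,\dots,n.\tag{9}
$$

If $\gamma\le n/4$, this tuple attains (7) to within $8n$.

(b) For all $C>0$ and $0<\gamma\le10^{-3}\min\{C,C^2\}$, there is a tuple (1) with $C_W=C$ and

$$
C_{GW}^\gamma\ge C+\frac{C^2}{1000\gamma}.
$$

The distortions in Theorem 2.2 are arbitrary. Hence, when errors are measured in the given coordinates, no nonempty region of positive distortions specified by the $d_j$ alone makes the identity $C_{GW}^0=C_W$ of [1] valid for all tuples. If $d_n\ge1/2$, then (6) and (9), with $m=n$ and $\gamma=n/300$ in the latter, show that the worst-case sum-rate loss at common rate $C_W$ lies between $n/300$ and $n/4$.

The tuples of Theorem 2.2 are ill-conditioned. The logarithmic growth also occurs for well-conditioned sources.

**Theorem 2.3.** Let $(Y_t)$ be a real, zero-mean, stationary Gaussian process. Suppose its spectral density $f(\omega)=\sum_tc_te^{it\omega}$ is rational in $e^{i\omega}$, strictly positive and nonconstant, with minimum $f_{\min}$. Let

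$$
X_1=(Y_{-N},\dots,Y_{-1}),\qquad X_2=(Y_0,\dots,Y_{N-1}),\qquad \Delta_1=\Delta_2=N\delta.
$$

Then $n$ and $C_W$ are bounded in $N$, and the following hold.

(a) If $0<\delta<f_{\min}$, then $C_{GW}^0$ is bounded in $N$.

(b) If $f_{\min}<\delta<c_0$, there are positive constants $c,c',N_0,\gamma_0$, depending only on $f$ and $\delta$, such that

$$
c\min\{N,\ln(1/\gamma)\}\le C_{GW}^\gamma\le c'\min\{N,\ln(1/\gamma)\}
$$

for all $N\ge N_0$ and $0\le\gamma\le\gamma_0$. Here $\ln(1/0)=\infty$.

Part (a) is a standard high-resolution argument, included for contrast. As an example of (b), take the Gauss–Markov process with $c_t=d^{|t|}$, $0<d<1$. A scalar state makes past and future conditionally independent, and $C_W=\frac12\ln\frac{1+d}{1-d}$ can be arbitrarily small. Yet for $\frac{1-d}{1+d}<\delta<1$, the lossy common information grows linearly in $N$.

## III. Proofs of Main Theorems

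### A. Further Discussion of the Concepts

We start with three facts.

(A1) For $Z\in G(0,K)$ in $\mathbb R^k$, reverse water-filling gives

$$
\ell(K):=\min_{\hat Z}\Big\{I(Z;\hat Z)+\tfrac12\mathbf E\|Z-\hat Z\|^2\Big\}
=r(K)+\tfrac12\operatorname{tr}\Sigma_K=\tfrac k2+\tfrac12\ln\det K+u(K),\tag{10}
$$

and (4) attains the minimum. For every nonsingular contraction $S$,

$$
\ell(K)\le\tfrac12\operatorname{tr}(SKS^T)-\ln|\det S|.\tag{11}
$$

To see this, use separate scalar test channels in an orthonormal eigenbasis of $S^TS$. Then apply the scalar identity $2\ell(x)=\min_{0<g\le1}(gx-\ln g)$, taking for $g$ the eigenvalues of $S^TS$.

(A2) Fix $\tau>0$. For a matrix $A$ with singular values $\sigma_k(A)$, put $F(A)=\sum_k\ln^+(\sigma_k(A)/\tau)$. Then

$$
F(A')-F(A)\le\operatorname{rank}(A'-A)\,\ln^+(\|A'\|/\tau),\tag{12}
$$

$$
F(A')-F(A)\le\ln(1+\|A'-A\|/\tau)\qquad\text{if }\operatorname{rank}(A'-A)\le1.\tag{13}
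$$

Indeed, let $\nu_A(t)$ count the singular values above $t$, so that $F(A)=\int_\tau^\infty\nu_A(t)\,dt/t$. Interlacing gives $\nu_{A'}-\nu_A\le\operatorname{rank}(A'-A)$, which proves (12). Mirsky's inequality [12] states that $\sum_k|\sigma_k(A')-\sigma_k(A)|\le\sum_k\sigma_k(A'-A)$. In the rank-one case, $(\nu_{A'}-\nu_A)^+$ is therefore at most one and has integral at most $\|A'-A\|$. Since $1/t$ decreases, (13) follows.

(A3) Let $\hat X_i$ be generated from $(X_i,W)$ by independent channels, $i=1,2$, and put $\hat X=(\hat X_1,\hat X_2)$. The chain rule gives

$$
I(X;W)+\sum_iI(X_i;\hat X_i|W)=I(X;W,\hat X)+I(\hat X_1;\hat X_2|W).\tag{14}
$$

Call $(W,\hat X)$ an *$\eta$-scheme* if (2) holds and (14) is at most $R_{X_1,X_2}(\Delta_1,\Delta_2)+\eta$. By (5), for $\eta>\gamma$, any lower bound on $I(X;W)$ valid for all $\eta$-schemes is a lower bound on $C_{GW}^\gamma$.

The main step toward Theorem 2.1 is the following matrix inequality. It compares the singular values of two matrices that differ by low rank. This device is familiar from work on displacement structure, for example by Beckermann and Townsend [13]. For $s>0$, define

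$$
h_1(s)=C_W+n\ln^+\frac1{4s},\qquad h_2(s)=C_W+2\sum_j\ln\Big(1+\frac{d_j}{\sqrt s}\Big),\qquad h=\min\{h_1,h_2\}.
$$

**Proposition 3.1.** Let $K\succ0$ have canonical correlation coefficients $d_1,\dots,d_n$, and let $s>0$. If

$$
v^TH_Kv\ge s\,v^TP_Kv\qquad\text{for all one-sided }v,\tag{15}
$$

then $r(K)\le h(s)$.

**Proof.** Write $H=H_K$, $P=P_K$ and $\tau=\sqrt s$. Put

$$
J=\operatorname{Block\text{-}diag}(I,-I),\quad Y=H^{1/2}JP,\quad V=K^{-1/2}JK^{1/2},\quad L=(HK)^{1/2}.
$$

Since $x(1-x)\le1/4$, we have $\|L\|\le1/2$.

*Step 1.* Let $w=w_1+w_2$ lie in the range of $P$, where $w_1,w_2$ are its one-sided parts. Since $Hw=0$, we have $Yw=2H^{1/2}w_1=-2H^{1/2}w_2$. By (15),

$$
\|Yw\|^2=2\sum_iw_i^THw_i\ge2s\sum_i\|Pw_i\|^2\ge s\|w\|^2.
$$

On the range of $P$, all singular values of $Y$ are thus at least $\tau$, and the same holds for $YK^{1/2}$. Both matrices vanish on the kernel of $P$. Comparing the products of their nonzero singular values gives $F(YK^{1/2})=F(Y)+r(K)$.

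Now $LVP=YK^{1/2}$, while $LV^TP=\Sigma_KY(K^{-1/2}P)$ is $Y$ multiplied by two contractions. Hence

$$
r(K)\le F(LVP)-F(LV^TP).\tag{16}
$$

*Step 2.* Let $K_c=S_cKS_c^T$ be the canonical variable form. The matrix $O=K_c^{-1/2}S_cK^{1/2}$ is orthogonal, and $S_c$ commutes with $J$. Thus $OVO^T=K_c^{-1/2}JK_c^{1/2}$.

In the plane of the $j$th canonical pair, $J$ exchanges the eigenvectors of $K_c$ with eigenvalues $1+d_j$ and $1-d_j$. There are consequently orthonormal vectors $a_1,b_1,\dots,a_n,b_n$ with $Va_j=\kappa_jb_j$ and $Vb_j=\kappa_j^{-1}a_j$. On their orthogonal complement, $V$ is symmetric and orthogonal. With $t_j=\frac12(\kappa_j-\kappa_j^{-1})=d_j/\sqrt{1-d_j^2}$, this gives

$$
V=V_0+\sum_j2t_j\,b_ja_j^T,\qquad V^T=V_0+\sum_j2t_j\,a_jb_j^T,
$$

where $V_0$ is a symmetric contraction.

*Step 3.* We pass from $V^T$ to $V_0$ and then to $V$. The *cost* of a step is the increase of $F(L\,\cdot\,P)$.

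To obtain $h_1$, remove all $n$ terms of $V^T$ at once. By (12), this costs at most $n\ln^+\frac1{2\tau}$. Add the terms of $V$ in the order $j=n,\dots,1$. After term $j$ is added the norm is $\kappa_j$, so that step costs at most $\ln\kappa_j+\ln^+\frac1{2\tau}$. These bounds sum to $h_1(s)$.

To obtain $h_2$, first remove the terms with $d_j<1/2$ one at a time. By (13), each costs at most $\ln(1+t_j/\tau)$. Remove the remaining terms together. By (12), this costs at most $\ln^+\frac1{2\tau}\le\ln(1+d_j/\tau)$ per term. Finally add the terms of $V$ one at a time, each at cost at most $\ln(1+t_j/\tau)$.

We always have $t_j\le\kappa_jd_j$. For $d_j<1/2$ we also have $t_j\le\sqrt{\kappa_j}\,d_j$, because $(1+d_j)^3(1-d_j)\ge1$. In either case index $j$ contributes at most $\ln\kappa_j+2\ln(1+d_j/\tau)$. These bounds sum to $h_2(s)$, and (16) completes the proof. ∎

**Proposition 3.2.** For every tuple (1) and $s>0$, there are Gaussian RVs $W,\hat X_1,\hat X_2$ with

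$$
(1+s)I(X;W)+\sum_iI(X_i;\hat X_i|W)+\tfrac12\mathbf E\|X-\hat X\|^2\le\ell(Q)+\int_0^sh(t)\,dt.\tag{17}
$$

**Proof.** Define

$$
\Phi(s)=\min_S\{u(SQS^T)+s\,r(SQS^T)\}-u(Q),
$$

where $S$ ranges over the contractive basis transformations. The minimum exists because $r\ge0$ and $u(SQS^T)\to\infty$ as $S$ approaches a singular matrix. Let $S=\operatorname{Block\text{-}diag}(S_1,S_2)$ be a minimizer, and put $K=SQS^T$.

For one-sided $v$ and small $\epsilon\ge0$, the matrix $(I-\epsilon vv^T)^{1/2}S$ is admissible. The resulting covariance has the eigenvalues of $K-\epsilon K^{1/2}vv^TK^{1/2}$. No eigenvalue increases with $\epsilon$, so for small $\epsilon$ the same number of them exceed one. The right derivatives of $u$ and $r$ at $\epsilon=0$ are therefore $\frac12v^TH_Kv$ and $-\frac12v^TP_Kv$. Minimality gives (15), and hence $r(K)\le h(s)$.

The function $\Phi$ is concave, and $r(K)$ is a supergradient at $s$. Thus $\Phi'\le h$ almost everywhere. The choice $S=I$ gives $\Phi(t)\le t\,r(Q)$, which tends to zero with $t$. It follows that $\Phi(s)\le\int_0^sh$.

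Realize $SX=W+Z'$ as in (4), so that $I(X;W)=r(K)$. Given $W$, the RV $X_i$ has covariance $K_i=S_i^{-1}(\Sigma_K)_{ii}S_i^{-T}$. Apply the optimal test channel of (10) to $X_i-\mathbf E[X_i|W]$, and add back the conditional mean. By (11) and (10), the left side of (17) is

$$
(1+s)r(K)+\sum_i\ell(K_i)\le s\,r(K)+\ell(K)-\ln|\det S|=\ell(Q)+\Phi(s).\qquad∎
$$

The lower bounds use a quantitative form of the Markov conditions that hold on the Pangloss plane [8, Theorem 1].

**Proposition 3.3.** Let $Q\succeq\lambda I$ with $0<\lambda<1$. Put $H=H_Q$, $\Sigma=\Sigma_Q$ and $\Delta_i=\operatorname{tr}\Sigma_{ii}$. Then $R_{X_1,X_2}(\Delta_1,\Delta_2)=r(Q)$, and every $\eta$-scheme satisfies

$$
\mathbf E[\hat X^TH\hat X]\le2\eta,\tag{18}
$$

$$
I(X_1;\hat X_2|W)\le\eta/\lambda,\qquad I(X_2;\hat X_1|W)\le\eta/\lambda,\tag{19}
$$

$$
\|v^T(X-\hat X)\|_{L^2}\le\big(1+\sqrt{2\eta/\lambda}\big)\|v\|\qquad\text{for all }v.\tag{20}
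$$

**Proof.** The value of the joint RDF follows from (4) and (10). With $D$ denoting relative entropy, put

$$
a=\mathbf E\,D\big(\mathbf P_{X|W,\hat X}\,\|\,G(\Sigma\hat X,\Sigma)\big),\qquad
a'=\mathbf E\,D\big(\mathbf P_{X|W,\hat X}\,\|\,G(\hat X,\Sigma)\big),
$$

and $b=\frac12\mathbf E[\hat X^TH\hat X]$. Expanding the Gaussian densities and using $\Sigma^{-1}Q-Q=I-\Sigma$ gives

$$
a+b=I(X;W,\hat X)-r(Q)+\tfrac12\big(\mathbf E\|X-\hat X\|^2-\operatorname{tr}\Sigma\big).
$$

By (2) and (14), $a+b+I(\hat X_1;\hat X_2|W)\le\eta$. This proves (18).

Let $\mu=\mathbf E[X|W,\hat X]$ and $|x|^2=x^T\Sigma^{-1}x$. For the same $a_0\ge0$,

$$
a=a_0+\tfrac12\mathbf E|\mu-\Sigma\hat X|^2,\qquad a'=a_0+\tfrac12\mathbf E|\mu-\Sigma\hat X-H\hat X|^2.
$$

Use $|x-y|^2\le|x|^2/\lambda+|y|^2/(1-\lambda)$ and $H\Sigma^{-1}H\preceq\frac{1-\lambda}\lambda H$. These give $a'\le(a+b)/\lambda$, so

$$
a'+I(\hat X_1;\hat X_2|W)\le\eta/\lambda.
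$$

The law $G(\hat X_1,\Sigma_{11})$ does not depend on $\hat X_2$. Therefore

$$
I(X_1;\hat X_2|W,\hat X_1)\le\mathbf E\,D\big(\mathbf P_{X_1|W,\hat X}\,\|\,G(\hat X_1,\Sigma_{11})\big)\le a'.
$$

The chain rule gives the first inequality of (19), and the second is symmetric.

For $v\neq0$, put $x=\mathbf E(v^T(X-\hat X))^2/v^T\Sigma v$. Data processing and the maximum entropy principle give $2a'\ge x-1-\ln x\ge(\sqrt x-1)^2$. Since $\Sigma\preceq I$, (20) follows. ∎

The last proposition is a quantitative form of the classical extrapolation of band-limited sequences.

**Proposition 3.4.** In the setting of Theorem 2.3, let $f_{\min}<a<f_{\max}:=\max f$. Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalues above $a$. There is $b\ge1$, depending only on $f$ and $a$, with the following property. If $k\ge1$ and $N\ge bk$, then for every unit vector $v$ supported in $[-k,-1]$ there is a vector $z$ supported in $[0,N-1]$ with

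$$
\|v-z\|\le e^{bk},\qquad\|\Pi(v-z)\|\le2(2/e)^k.
$$

**Proof.** Fix $a_0\in(f_{\min},a)$. The set $\mathcal A=\{e^{i\omega}:f(\omega)\ge a_0\}$ is a proper compact subset of the unit circle and is symmetric under conjugation. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on $\mathcal A$. Hence there is a real polynomial $q$ with $q(0)=1$ and $|q|\le e^{-2}$ on $\mathcal A$.

Choose $\rho\in(0,1/2]$ with $|q(\zeta)|\ge e^{-1}$ for $|\zeta|\le\rho$, and put $l=\lceil k\ln(e/\rho)\rceil$. Let $\psi$ be the Taylor polynomial of $q^{-l}$ of degree $k-1$. Cauchy's estimates give $|\psi|\le e^l\rho^{-k}$ on the circle. The polynomial $\varphi=q^l\psi$ then satisfies the following, for some $b_0\ge1$ independent of $k$:

- $\varphi-1$ is divisible by $\zeta^k$, and $\deg\varphi\le b_0k$;
- $|\varphi|\le e^{-k}$ on $\mathcal A$, and $|\varphi|\le e^{b_0k}$ on the circle.

Define $y$ by $\sum_ty_t\zeta^t=\varphi(\zeta)\sum_tv_t\zeta^t$. Then $z=v-y$ is supported in $[0,b_0k-1]$, and $\|y\|\le e^{b_0k}$.

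By the Weierstrass theorem, fix a real polynomial $w$ with $|w|\le e^{-b_0-1}$ on $[f_{\min},a_0]$, $w\ge1$ on $[a,f_{\max}]$, and $|w|\le2$ on $[f_{\min},f_{\max}]$. The spectrum of $Q$ lies in the last interval, so $\|\Pi y\|\le\|w(Q)^ky\|$. Let $T$ be convolution with $(c_t)$ on $\ell^2(\mathbb Z)$. Parseval's identity gives $\|w(T)^ky\|\le(2/e)^k$.

It remains to compare $Q$ with $T$. Since $f$ is rational, $\Lambda=\sum_t|c_t|e^{\epsilon|t|}$ is finite for some $\epsilon>0$. The operator $T$ has norm at most $\Lambda$, both for $\|\cdot\|$ and for $\|x\|_\epsilon=\|(e^{\epsilon|t|}x_t)_t\|$. If $E$ is the coordinate projection onto $[-N,N-1]$, then

$$
\|T^jy-Q^jy\|=\Big\|\sum_{i=1}^j(ET)^{j-i}(I-E)T^iy\Big\|\le j\Lambda^je^{-\epsilon N}\|y\|_\epsilon.
$$

The polynomial $w^k$ has degree $O(k)$ and coefficients of size $e^{O(k)}$, and $\|y\|_\epsilon\le e^{O(k)}$. Thus $\|w(T)^ky-w(Q)^ky\|\le e^{O(k)-\epsilon N}$. This is at most $(2/e)^k$ when $N\ge bk$ and $b\ge b_0$ is large enough. ∎

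### B. Proofs of the Theorems

**Proof of Theorem 2.1.** For $R_0\ge0$ and $\Delta=(\Delta_1,\Delta_2)\in(0,\infty)^2$, let

$$
\Psi(R_0,\Delta)=\inf\Big\{I(X;W)+\sum_iR_{X_i|W}(\Delta_i):\ I(X;W)\le R_0\Big\}.
$$

This function is finite and nonincreasing, and it is convex by time sharing. At a point with $R_0>0$ it has a subgradient $-(s,\mu_1/2,\mu_2/2)$ with $s,\mu_1,\mu_2\ge0$.

For $\epsilon>0$, apply Proposition 3.2 with parameter $s+\epsilon$ to the tuple $(\sqrt{\mu_i+\epsilon}\,X_i)_{i=1,2}$. This tuple has the same $d_j$. Denote its covariance by $Q_\epsilon$. Undoing the scaling yields a common rate $R_0'$ and distortions $\Delta'$ with

$$
\begin{aligned}
\Psi(R_0,\Delta)+sR_0+\tfrac12\sum_i\mu_i\Delta_i
&\le\Psi(R_0',\Delta')+sR_0'+\tfrac12\sum_i\mu_i\Delta_i'\\
&\le\ell(Q_\epsilon)+\int_0^{s+\epsilon}h\\
&\le R_{X_1,X_2}(\Delta)+\tfrac12\sum_i(\mu_i+\epsilon)\Delta_i+\int_0^{s+\epsilon}h.
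\end{aligned}
$$

The three steps use the subgradient inequality, (17) and the definition of $\ell$. Letting $\epsilon\to0$ gives

$$
\Psi(R_0,\Delta)-R_{X_1,X_2}(\Delta)\le\int_0^\infty(h(t)-R_0)^+dt.\tag{21}
$$

Since $\mathcal R_{GW}$ is closed, $C_{GW}^\gamma\le R_0$ whenever this integral is at most $\gamma$.

For $R_0=h_i(\gamma/n)$, $i=1,2$, the integrand is at most $n\ln^+\frac\gamma{nt}$, whose integral is $\gamma$. This proves (6) and (7).

Since $d_j\le\ln\kappa_j$, we have $h_2(t)\le C_W+2C_W/\sqrt t$. For $R_0=C_W+x$ with $x>0$, the integral in (21) is therefore at most $4C_W^2/x$. This proves (8). ∎

**Proof of Theorem 2.2.** Multiplying $X_i$ by a positive scalar and $\Delta_i$ by its square changes neither the rate region nor the $d_j$. We may therefore choose the distortions freely.

(a) *The source.* For each $d=d_j$, independently, take a zero-mean Gaussian vector $(A_{1j},B_{1j},A_{2j},B_{2j})$ with covariance

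$$
\begin{pmatrix}K_0&d\,\xi\xi^T\\ d\,\xi\xi^T&K_0\end{pmatrix},\qquad
K_0=\begin{pmatrix}1&0\\0&1/2\end{pmatrix},\qquad
\xi=\frac1{\sqrt{2-d}}\begin{pmatrix}1\\ \sqrt{(1-d)/2}\end{pmatrix}.
$$

Since $\xi^TK_0^{-1}\xi=1$, its only nonzero canonical correlation is $d$. The sum and the difference of its two halves, divided by $\sqrt2$, are independent. Denote them by $(A_\pm,B_\pm)$. Their covariances are $K_0\pm d\,\xi\xi^T$, which gives:

| | $+$ | $-$ |
|---|---|---|
| variance of $A_\pm$ | $2/(2-d)$ | $2(1-d)/(2-d)$ |
| regression coefficient of $B_\pm$ on $A_\pm$ | $d\sqrt{(1-d)/8}$ | $-d/\sqrt{8(1-d)}$ |
| variance of $B_\pm$ given $A_\pm$ | $(1+d)(2-d)/4$ | $(2-d)/4$ |

Put $\chi_j=\frac{2-d_j}{2\sqrt{1-d_j}}$, so that $\chi_j\ge\kappa_j/\sqrt8$. Let $A$ and $B$ collect all the $A_{ij}$ and $B_{ij}$, and write $\mathbf E[B|A]=\Gamma A$. The table shows that the eigenvalues of the conditional covariance $Q_{B|A}$ lie in $(1/4,9/16]$. It also gives

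$$
I(A_{1j};A_{2j})=\ln\chi_j,\qquad(\Gamma A)_{2j}=g_jA_{1j}+g_j'A_{2j},\qquad g_j=\frac{d_j\chi_j}{\sqrt8},\tag{22}
$$

for some $g_j'$, and the same formula holds with indices 1 and 2 exchanged.

Take $X_i=(MA_{ij},B_{ij})_{j=1}^n$ and $\Delta_i=\operatorname{tr}(\Sigma_Q)_{ii}$. We let $M\to\infty$ with $\gamma$ and the $d_j$ fixed.

*Each decoder estimates part of the other source.* Order the coordinates as $(MA,B)$. Then $Q^{-1}$ converges to the matrix with lower right block $Q_{B|A}^{-1}$ and all other blocks zero. Hence $2n$ eigenvalues of $Q$ diverge, and the others converge to those of $Q_{B|A}$. For large $M$, Proposition 3.3 applies with $\lambda=1/4$.

Let $(x_k,y_k)$, $k=1,\dots,2n$, be orthonormal eigenvectors for the bounded eigenvalues $\lambda_k$. The eigenvector equation gives

$$
Mx_k=-(Q_A-\lambda_kM^{-2}I)^{-1}Q_{A,B}\,y_k=-\Gamma^Ty_k+o(1).
$$

In particular, the Gram matrix of the $y_k$ tends to the identity.

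Consider any $\eta$-scheme with $\eta=1.1\gamma$, and write $\hat X=(M\hat A,\hat B)$. By (2), $\mathbf E\|A-\hat A\|^2\le4n/M^2$. Thus

$$
(x_k,y_k)^T\hat X=y_k^T(\hat B-\Gamma A)+o(1)
$$

in $L^2$, uniformly over schemes. Since $1-\lambda_k\ge7/16-o(1)$, (18) gives $\mathbf E\|\hat B-\Gamma A\|^2\le\frac{32}7\eta+o(1)$.

By (22), the function $\hat B_{2j}-g_j'\hat A_{2j}$ of $\hat X_2$ estimates $g_jA_{1j}$. Likewise, a function of $\hat X_1$ estimates $g_jA_{2j}$. Fix $M$ so large that, in every $\eta$-scheme, these $2n$ mean-square errors sum to at most $6\gamma$.

*The common rate.* Write $A_i^m=(A_{i1},\dots,A_{im})$. The maximum entropy principle and concavity of the logarithm give

$$
I(A_1^m;\hat X_2)+I(A_2^m;\hat X_1)\ge\sum_{j\le m}\ln\frac{mg_j^2}{3\gamma}.
$$

By (19), $I(A_1^m;W)\ge I(A_1^m;\hat X_2)-4\eta$, and symmetrically for $A_2^m$. Therefore

$$
I(X;W)\ge I(A_1^m;W)+I(A_2^m;W)-I(A_1^m;A_2^m)\ge\sum_{j\le m}\ln\frac{m\,d_j^2\chi_j}{24\gamma}-9\gamma.
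$$

Since $24\sqrt8<68$, (A3) gives (9).

Now let $\gamma\le n/4$, and let $m$ count the indices with $nd_j^2\ge\gamma$. Write (7) as a sum over $j$, using (3). For $j\le m$, its $j$th term exceeds that of (9) by at most $\ln272+\ln(n/m)$. For $j>m$ we have $d_j<1/2$, so its $j$th term is less than $\ln\sqrt3+\ln4<2$. Since $m\ln(n/m)\le n-m$, the total gap is at most

$$
m\ln272+3(n-m)+9\gamma<8n.
$$

If $m=0$, the same conclusion follows from $C_{GW}^\gamma\ge0$.

(b) Take $n=\lceil C^2/(1000\gamma)\rceil$ and $d_j=\tanh(C/n)$ for all $j$, so that $C_W=C$. The assumption on $\gamma$ gives $C\le n\le C^2/(500\gamma)$ and $9\gamma\le0.009n$. Hence $d_j\ge0.76\,C/n$ and $nd_j^2\ge285\gamma$. Since $\ln(285/68)>1.4$, (9) with $m=n$ gives $C_{GW}^\gamma\ge C+n$. ∎

**Proof of Theorem 2.3.** We use two classical results. By Kronecker's theorem, the Hankel matrix $(c_{i+j+1})_{i,j\ge0}$ of a rational density has finite rank $\nu$. By Szegő's theorem [14], the eigenvalue distribution of $(c_{i-j})_{i,j=1}^k$ converges weakly to the law of $f(\omega)$, with $\omega$ uniform.

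The first result gives $n\le\nu$. Step 2 of the proof of Proposition 3.1 gives $\kappa_1=\|Q^{-1/2}JQ^{1/2}\|\le\sqrt{f_{\max}/f_{\min}}$. Thus $C_W$ is bounded.

(a) The joint RDF is attained by $X=\hat X+Z'$, with independent $\hat X\in G(0,Q-\delta I)$ and $Z'\in G(0,\delta I)$. Let $W$ attain Wyner's common information of $(\hat X_1,\hat X_2)$, with $(W,\hat X)$ independent of $Z'$. By (14), this is a $0$-scheme. The preceding bounds, applied to $Q-\delta I$, give

$$
C_{GW}^0\le I(\hat X;W)\le\frac\nu2\ln\frac{f_{\max}-\delta}{f_{\min}-\delta}.
$$

(b) The upper bound follows from (6) and $R_{X_1,X_2}(N\delta,N\delta)=O(N)$.

For the lower bound, define $\theta_N$ by $\sum_k\min\{\lambda_k(Q),\theta_N\}=2N\delta$. By Szegő's theorem, $\theta_N$ converges to some $\theta\in(f_{\min},f_{\max})$. Time reversal commutes with $Q$, so the two diagonal blocks of $\Sigma_{Q/\theta_N}$ have equal trace. Hence Proposition 3.3 applies to $X/\sqrt{\theta_N}$, with $\lambda=f_{\min}/f_{\max}$.

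Fix $f_{\min}<a<\theta<a_1<a_2<f_{\max}$, and take $b$ and $\Pi$ from Proposition 3.4. Put

$$
\eta=\gamma+e^{-N},\qquad k=\Big\lfloor\frac{\ln(1/\eta)}{2b+2}\Big\rfloor.
$$

Then $N\ge bk$ and $\sqrt\eta\,e^{bk}\le e^{-k}$. Below, $o(1)$ refers to $N\to\infty$ and $\gamma\to0$ jointly, so that $k\to\infty$. All estimates are uniform over $\eta$-schemes.

For every vector $y$, (20) gives $\|y^T\hat X\|_{L^2}=O(\|y\|)$. If $\Pi y=0$, then (18) gives $\|y^T\hat X\|_{L^2}=O(\sqrt\eta\,\|y\|)$. For $v$ and $z$ as in Proposition 3.4, it follows that

$$
\|(v-z)^T\hat X\|_{L^2}=O\big((2/e)^k+\sqrt\eta\,e^{bk}\big)=o(1).
$$

A second use of (20) yields

$$
\mathbf E(v^TX-z^T\hat X)^2\le\theta+o(1)\le a_1.
$$

Here $v^TX$ is a function of $X_1$, and $z^T\hat X$ is a function of $\hat X_2$.

By Szegő's theorem, there is $\beta>0$ such that, for large $k$, the covariance of $(Y_{-k},\dots,Y_{-1})$ has at least $\beta k$ eigenvalues above $a_2$. Let $v$ range over the corresponding orthonormal eigenvectors. The RVs $v^TX$ are independent and have variance at least $a_2$. Each is estimated from $\hat X_2$ with mean-square error at most $a_1$. The maximum entropy principle and (19) give

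$$
I(X;W)\ge I(X_1;\hat X_2)-I(X_1;\hat X_2|W)\ge\frac{\beta k}2\ln\frac{a_2}{a_1}-\frac\eta\lambda.
$$

Finally, $\ln(1/\eta)\ge\min\{N,\ln(1/\gamma)\}-\ln2$, and (A3) completes the proof. ∎

## IV. Concluding Remarks

For Gaussian tuples with square errors in arbitrary coordinates, the canonical correlations do not bound the common rate needed to reach the Pangloss plane. They do determine the worst-case rate needed to come within $\gamma$ of it, up to an additive $8n$, for $0<\gamma\le n/4$. The absolute constants have not been optimized. The leading constants in Theorem 2.3, and the critical case $\delta=f_{\min}$, are not settled here.

## References

[1] C. D. Charalambous and J. H. van Schuppen, "Characterization of conditional independence and weak realizations of multivariate Gaussian random variables: Applications to networks," *Proc. IEEE ISIT*, 2020, pp. 2444–2449.

[2] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, pp. 1681–1721, 1974.

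[3] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[4] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, pp. 163–179, 1975.

[5] S. Satpathy and P. Cuff, "Gaussian secure source coding and Wyner's common information," *Proc. IEEE ISIT*, 2015, pp. 116–120.

[6] E. Sula and M. Gastpar, "On Wyner's common information in the Gaussian case," arXiv:1912.07083.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Section 10.3.

[8] K. B. Viswanatha, E. Akyol and K. Rose, "The lossy common information of correlated sources," *IEEE Trans. Inf. Theory*, vol. 60, pp. 3238–3253, 2014.

[9] G. Xu, W. Liu and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, vol. 62, pp. 754–768, 2016.

[10] L. Yu, "Gray–Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources," arXiv:2212.14696.

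[11] E. Stylianou, C. D. Charalambous and J. H. van Schuppen, "Characterization of the Gray-Wyner rate region for multivariate Gaussian sources: Optimality of Gaussian auxiliary RV," arXiv:2205.07588.

[12] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, pp. 50–59, 1960.

[13] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 1227–1248, 2017.

[14] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.
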